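# Chance-constrained optimization by discarding: the computational price of optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling-and-discarding theory of Campi and Garatti certifies feasibility for arbitrary removal rules, but it certifies optimality only for optimal removal. We determine how much computation optimality requires in the worst case.

Given a feasible convex program on a compact domain in $\mathbb R^d$, one seeks a point that violates at most $k+m$ constraints and costs no more than the best point violating at most $k$. Put $W=\binom{k+m+d-1}{d-1}/\binom{m+d-1}{d-1}$. Up to a polynomial factor, random discarding finds such a point in $W$ trials. Our main result is a converse for all $d\ge2$, $k\ge1$ and $m\ge0$: the satisfiability of any Boolean circuit with at most $\log_2W$ inputs reduces to this task in randomized polynomial time. The resulting instances are *lifted* linear programs. Their description uses auxiliary variables that are not counted in $d$, and their coefficients can be exponentially large.

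For lifted linear programs, the randomized Strong Exponential Time Hypothesis therefore rules out replacing $W$ by $W^{1-\gamma}$ for any $\gamma>0$. Under the randomized Exponential Time Hypothesis, the best ratio $(k+m)/k$ attainable in polynomial time has order exactly $d/\log d$. For the chance-constrained problem itself, with violation level $\epsilon\le1/2$, we obtain an upper bound and a conditional lower bound whose exponents agree within a factor $1-\epsilon$.

**Keywords:** Chance-constrained optimization, Scenario approach, Constraint removal, Fine-grained complexity.

## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be convex and compact, and let $\mathcal X_\delta$ be a closed convex set that depends on a random parameter $\delta$ with law $\mathbb P$. Write $V(x)=\mathbb P\{x\notin\mathcal X_\delta\}$. The chance-constrained program is

$$\mathrm{CCP}_\epsilon:\qquad \min_{x\in\mathcal X}\ c^Tx\quad\text{subject to: } V(x)\le\epsilon,$$

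and we denote its value by $J^*_\epsilon$.

Campi and Garatti [8] draw $N$ constraints, discard $k$ of them, and optimize subject to the others. If the solution violates the discarded constraints, their feasibility theorem controls its violation probability whatever removal rule was used. Their optimality theorem gives, for suitable $N$ and $k$ and with high confidence, the two-part guarantee

$$V(x)\le\epsilon\qquad\text{and}\qquad c^Tx\le J^*_{\epsilon-\nu},\tag{1}$$

where $\nu\in(0,\epsilon)$ is a margin chosen by the user. This second theorem needs optimal removal, which they point out is generally too expensive to use.

This leaves a question. Can a cheap rule match the cost of optimal removal if it may discard more constraints? If so, how many more does it need, and how does the computation decrease as the allowance grows?

### 1.1 Objectives of this paper

Suppose that we may violate $k+m$ constraints and must match the optimal removal of $k$. We show that the answer is governed by

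$$W(d,k,m)=\frac{\binom{k+m+d-1}{d-1}}{\binom{m+d-1}{d-1}}=\prod_{t=m+1}^{k+m}\Big(1+\frac{d-1}{t}\Big)=\prod_{i=1}^{d-1}\frac{k+m+i}{m+i}.\tag{2}$$

For $m=0$ this is $\binom{k+d-1}{k}$, the factor in the feasibility bound of [8]. Our results can be summarized as follows:

> for linear programs with $d$ decision variables and any number of auxiliary variables, this task is equivalent, under randomized reductions with polynomial overhead, to searching $W(d,k,m)$ strings for one that a given circuit accepts.

The hardness direction, Theorem 2, is the main contribution. It needs no unproved hypothesis and loses nothing in the exponent. It holds throughout the range from optimal removal ($m=0$) to very loose approximation ($m\gg k$). Standard hypotheses on satisfiability then turn it into tight bounds on running time.

### 1.2 Related literature

On the algorithmic side, Matoušek [18] solves optimal removal by enumerating bases. Sampling methods for approximate versions appear in [2, 4, 9]. In particular, Berman and Karpinski [4] obtain a ratio of order $d/\log d$ for linear equations. Our upper bound, Theorem 1, is a variant of these methods. Its analysis uses the counting of bases in [10, 12] and a perturbation argument in the spirit of [7]. Sharper feasibility bounds are given in [20] for a particular removal rule and in [6] for degenerate problems.

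On the negative side, chance-constrained linear programming is NP-hard even when only the right-hand side is random [16]. Minimizing the number of violated linear relations is quasi-NP-hard within a factor $2^{(\log N)^{1-\gamma}}$ [1, 3]; see [5] for more recent work on related sparsity problems. Conditional lower bounds in terms of the dimension are given in [13, 19]. Esmer et al. [11] find exact trade-offs between time and approximation ratio for subset minimization in an oracle model. Our lower bound concerns explicit programs that the algorithm can inspect in full, and it identifies the exponent at every ratio.

Three earlier ideas enter the proof of Theorem 2. Umans [21] creates approximation gaps by encoding witnesses so that an input of small weight contains few of them. Marx [17] uses perfect hash families to control monotone circuits on inputs of small weight; see also [14]. Encoding along a random tree, and decoding by following the surviving branches, comes from sequential decoding [22]. We combine these ideas using a tree whose size matches (2) and whose surviving branches form an at most critical branching process.

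### 1.3 Structure of the paper

Section 2 states the upper and lower bounds for a fixed list of constraints. Section 3 draws their consequences, and Section 4 contains the proofs. Section 5 treats guarantee (1). The Appendix gives a weaker bound for linear programs without auxiliary variables.

## 2 The discarding problem: upper and lower bounds

Let $\mathcal X_1,\dots,\mathcal X_N$ be closed convex sets, for instance the sampled constraints. The following assumption is in force throughout.

**Assumption 1.** *Every finite collection of constraints has a common point in $\mathcal X$.* □

For $F\subseteq\{1,\dots,N\}$, let $x(F)$ minimize $(c^Tx,x_1,\dots,x_d)$ lexicographically over $\mathcal X\cap\bigcap_{i\in F}\mathcal X_i$. Let $J_k$ be the least cost of a point of $\mathcal X$ that violates at most $k$ constraints.

**Definition 1 (discarding problem).** *Let $d\ge2$, $k\ge1$, $m\ge0$ and $k+m<N$. Problem $\mathrm{DP}(d,k,m)$ asks for a point $x\in\mathcal X$ that violates at most $k+m$ constraints and has $c^Tx\le J_k$.* □

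We write $W=W(d,k,m)$ and $s=k+m+d$.

One *trial* of random discarding puts each index into $F$ independently with probability $d/s$ and computes $x(F)$. Among all trials, the algorithm returns the cheapest point that violates at most $k+m$ constraints. If there is none, it returns $x(\{1,\dots,N\})$.

**Theorem 1.** *Under Assumption 1, for any $\beta\in(0,1)$, random discarding with $\lceil(s+1)^2\,W\ln(1/\beta)\rceil$ trials solves $\mathrm{DP}(d,k,m)$ with probability at least $1-\beta$.* □

Table 1 shows how quickly $W$ falls as $m$ grows.

| $m$ | 0 | 10 | 50 | 200 |
|---|---|---|---|---|
| $W$ (rounded) | $1.3\cdot10^{10}$ | $6.1\cdot10^{5}$ | 339 | 7.1 |

*Table 1: $W$ against $m$ for $d=10$ and $k=50$.*

To discuss running time we need an input format.

**Definition 2 (lifted linear instance).** *An instance is lifted linear if $c$ is rational and each of $\mathcal X,\mathcal X_1,\dots,\mathcal X_N$ is given, with rational data, in the form $\{x\in\mathbb R^d:\ Ax+Bv\le b\text{ for some }v\}$. Its size is the bit length of this description.* □

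As in [8], $d$ is the dimension of the space that contains the convex sets. The auxiliary vectors $v$ only serve to describe these sets. On a lifted linear instance each trial takes polynomial time, so Theorem 1 gives running time $W\cdot\mathrm{size}^{O(1)}$.

**Theorem 2.** *There is a randomized algorithm whose input is a Boolean circuit $C$ with $n$ inputs, integers $d\ge2$, $k\ge1$, $m\ge0$, and $\beta\in(0,1)$. It runs in time polynomial in $|C|$, $s$, $1/\beta$ and $\lceil2^n/W\rceil$. It outputs a lifted linear instance in $\mathbb R^d$ that satisfies Assumption 1 and has the following properties:*

*(i) if $C$ is satisfiable, then $J_k=0$ with probability at least $1-\beta$;*

*(ii) if $C$ is unsatisfiable, then $J_{k+m}\ge1/2$ with probability at least $1-\beta$.*

*Each constraint $\mathcal X_i$ of the instance is an upper bound on one variable.* □

The degree of the polynomial is an absolute constant. In particular, when $n\le\log_2W$ and $\beta$ is fixed, the reduction is polynomial in $|C|+s$.

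## 3 Remarks on Theorem 2

All algorithms below may be randomized and must succeed with probability at least $2/3$. We use the randomized forms of two hypotheses from [15].

- **ETH** (Exponential Time Hypothesis): for some $\gamma>0$, 3-SAT on $n$ variables has no $O(2^{\gamma n})$ algorithm.
- **SETH** (Strong ETH): for every $\gamma>0$ there is an $r$ such that $r$-SAT has no $O(2^{(1-\gamma)n})$ algorithm.

### 3.1 Equivalence with exhaustive search

Call a sequence $(d_n,k_n,m_n)$ a *regime* if it is computable in time $2^{o(n)}$ and satisfies $d_n+k_n+m_n=2^{o(n)}$ and $W(d_n,k_n,m_n)=2^{n+o(n)}$.

**Corollary 1.** *For every regime, the following are equivalent.*

*(a) For some $\gamma>0$, circuit satisfiability can be decided in time $2^{(1-\gamma)n}|C|^{O(1)}$.*

*(b) For some $\gamma>0$, DP can be solved on all lifted linear instances in time $W^{1-\gamma}\,\mathrm{size}^{O(1)}$.*

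*(c) Statement (b) holds for the instances whose parameters belong to the regime.*

*Under SETH all three statements are false.* □

Thus an improvement on the exponent of random discarding in one regime would give an improvement in all of them. For example, take $k=d$ and assume SETH. On lifted linear instances, optimal removal then has time complexity $4^{(1+o(1))d}$, apart from factors polynomial in the size. If $2d$ violations are allowed, the complexity becomes $(27/16)^{(1+o(1))d}$.

### 3.2 The threshold for polynomial time

Say that an algorithm *has ratio $g(d)$* if, given $k$, it returns a point of $\mathcal X$ with cost at most $J_k$ that violates at most $g(d)k$ constraints.

**Corollary 2.** *On lifted linear instances, ratio $1+Ad/\log d$ is attainable in polynomial time for every constant $A>0$. Under ETH, no ratio $o(d/\log d)$ is attainable in polynomial time.*

**Proof:** By (2),

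$$W\le\Big(1+\frac{k}{m+1}\Big)^{d-1}.\tag{3}$$

For $m=\lfloor(g-1)k\rfloor$ this is at most $e^{(d-1)/(g-1)}$, so the first claim follows from Theorem 1. If $k+m\ge N$, simply return $x(\emptyset)$.

For the second claim, fix $\gamma>0$. Apply Theorem 2 to a 3-SAT formula on $n$ variables, with

$$\beta=1/20,\qquad d=2^{\lceil\gamma n\rceil},\qquad k=n,\qquad k+m=d-1.$$

Each factor of the first product in (2) is at least 2, so $W\ge2^n$. If $g(d)=o(d/\log d)$, then $g(d)k\le k+m$ for large $n$. A polynomial algorithm with this ratio would therefore decide the formula in time $2^{O(\gamma n)}$. Since $\gamma$ is arbitrary, this contradicts ETH. □

### 3.3 Scope of the lower bounds

The bounds concern the worst case. The coefficients in Theorem 2 have polynomial bit length but exponential magnitude, and we make no claim about well-conditioned problems.

Our proof of the sharp bounds also needs the auxiliary variables. Without them, the Appendix locates the threshold of Corollary 2 only up to a factor $2^{O((\log\log d)^2)}$.

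## 4 Proofs

### 4.1 Proof of Theorem 1

**Lemma 1.** *Let $G$ be a finite collection of constraints. Let $F$ contain each member of $G$ independently with probability $p\in(0,1)$, and put $q=1-p$. With probability at least $\binom{m+d-1}{d-1}p^dq^m$, the point $x(F)$ violates at most $m$ members of $G$.*

**Proof:** First suppose that the problem is *generic* in the following sense:

- the domain and the constraints are given by finitely many linear inequalities in $\mathbb R^d$;
- the inequalities that are tight at any one point have linearly independent normals;
- $c$ is not in the span of fewer than $d$ normals.

By linear programming duality, exactly $d$ inequalities are tight at a solution $x=x(F)$. They all belong to $\mathcal X$ or to members of $F$, and their multipliers are positive. Let $I(x)$ be the set of members of $G$ that own one of these inequalities, so $|I(x)|\le d$. Let $O(x)$ be the set of members violated by $x$.

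For any $F'\subseteq G$, we have $x(F')=x$ if and only if $I(x)\subseteq F'$ and $F'\cap O(x)=\emptyset$. Summing over the distinct solutions gives $\sum_xp^{|I(x)|}q^{|O(x)|}=1$ for every $p$. Equivalently,

$$\sum_x q^{|O(x)|}(1-q)^{-(d-|I(x)|)}=(1-q)^{-d}.$$

Each summand is a power series in $q$ with nonnegative coefficients. Only solutions with $|O(x)|\le m$ contribute to the term of degree $m$. Their summands therefore add up to at least $\binom{m+d-1}{d-1}q^m$. Multiplying by $p^d$ proves the generic case.

In general, let $P=\{x(F):F\subseteq G\}$. Replace $\mathcal X$ by $\operatorname{conv}P$ and each $\mathcal X_i$ by $\operatorname{conv}(P\cap\mathcal X_i)$. This changes neither the points $x(F)$ nor the constraints they violate. Describe the new sets by finitely many inequalities.

For small $\eta>0$, the cost vector $c+(\eta,\eta^2,\dots,\eta^d)$ makes each $x(F)$ the unique minimizer of its program. The same holds for nearby cost vectors. Choose one that lies outside the span of any $d-1$ normals.

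Now increase all right-hand sides by small positive amounts. Inequalities with dependent normals can be tight together only if their right-hand sides satisfy a nontrivial linear equation. Hence almost every choice of the amounts gives a generic problem.

As the amounts tend to zero, compactness and uniqueness imply that the perturbed solutions converge to the points $x(F)$. For small enough amounts, every constraint violated by $x(F)$ is therefore also violated in the perturbed program for $F$. The generic bound thus implies the general one. □

Let $x^\circ$ attain $J_k$, let $G$ be the set of constraints it satisfies, and put $p=d/s$. A trial has $F\subseteq G$ with probability at least $q^k$. In that case $c^Tx(F)\le J_k$. If in addition $x(F)$ violates at most $m$ members of $G$, then it solves DP. By Lemma 1, a trial succeeds with probability at least

$$\binom{m+d-1}{d-1}p^dq^{k+m}=\frac1W\cdot\frac ds\binom sd p^dq^{s-d}\ge\frac1{(s+1)^2W}.$$

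The inequality holds because $d$ is a mode of the binomial law with parameters $s$ and $d/s$. Independence of the trials completes the proof. □

### 4.2 Proof of Theorem 2

Put $D=d-1$. For a vector $a$ of nonnegative integers, write $|a|=\sum_ja_j$. Inequalities between vectors are componentwise.

In the instance we build, discarding amounts to choosing a vector $b\in\mathbb Z_{\ge0}^D$, where $b_j$ is the number of bounds removed from variable $j$. We attach a *load* $a$ with $|a|=k$ to each of about $W$ candidate assignments, and arrange the candidates as leaves of a forest. Every $b$ with $|b|\le k+m$ will dominate the loads of only polynomially many nodes. A monotone circuit can then list and test those nodes, and linear inequalities can simulate the circuit.

A circuit is *monotone* if it consists of inputs, constants, and binary AND and OR gates. Most of the work is in the following statement.

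**Proposition 1.** *From the input of Theorem 2, and within the same time bound, one can construct a random monotone circuit $M$ with inputs $y_{j,h}$, $1\le j\le D$, $1\le h\le k$, such that:*

*(i) if $C$ is satisfiable, then with probability at least $1-\beta$ there is an $a\in\mathbb Z_{\ge0}^D$ with $|a|=k$ for which $M$ accepts the input $y_{j,h}=\mathbf 1\{h\le a_j\}$;*

*(ii) if $C$ is unsatisfiable, then with probability at least $1-\beta$ the circuit $M$ rejects every input with at most $k+m$ ones.*

Steps 1–4 prove the proposition, and Step 5 deduces the theorem.

**Step 1: a random forest.** Set

$$\kappa=\lceil2^n/W\rceil,\qquad R=\lceil6s\kappa/\beta\rceil,\qquad u=2s+\lceil\ln(1/\beta)\rceil,\qquad K=(k+1)^2(R+u).$$

A *word* of generation $i\ge0$ is a sequence

$$w=(r;\,j_1,h_1;\,\dots;\,j_i,h_i),$$

where $1\le r\le R$, each $j_l$ lies in $\{1,\dots,D\}$, and the $h_l$ are positive integers with sum at most $k$. The $R$ words of generation zero are *roots*. The *parent* of any other word is obtained by deleting its last pair. Define the load and the slack of $w$ by

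$$a_j(w)=\sum_{l:\,j_l=j}h_l,\qquad t(w)=k+m-|a(w)|.$$

A word is *terminal* if $|a(w)|=k$. Every parent has slack at least $m+1$.

Let $\theta$ be the largest power of two not exceeding $1/(2k(k+m))$. Give each word a pair $H(w)=(U(w),\sigma(w))$ that is uniform on $\{\theta,2\theta,\dots,1\}\times\{0,1\}^n$. We require these pairs to be $Ks$-wise independent.

To achieve this, encode words injectively as bit strings of a common polynomial length $\ell$. Evaluate a uniformly random polynomial of degree less than $Ks$ at these strings, over a binary field whose elements have at least $\ell+n+\log_2(1/\theta)$ bits. Read $H(w)$ from the bits of the value. Once the polynomial is drawn, we have a circuit of polynomial size for $H$.

A word whose parent has slack $t$ is *open* if $U(w)\le1/t$. The probability $p_t$ of this event satisfies

$$\Big(1-\frac1{2k}\Big)\frac1t\le p_t\le\frac1t.\tag{4}$$

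The *nodes* are the roots and, recursively, the open children of nodes. A node $w$ is *marked* if it is terminal and $C(\sigma(w))=1$.

**Step 2: few nodes lie below any budget.** We claim that, with probability at least $1-\beta$,

$$\#\{\text{nodes }w:\ a(w)\le b\}\le K\qquad\text{for all }b\in\mathbb Z_{\ge0}^D\text{ with }|b|\le k+m.\tag{5}$$

Fix $b$, and suppose for the moment that the values of $H$ are fully independent. Let $Z_i$ count the nodes of generation $i$ whose load is at most $b$.

Let $w$ be such a node. A child obtained by appending $(j,h)$ has load at most $b$ only if $h\le b_j-a_j(w)$. The number of these children is at most

$$\sum_j\big(b_j-a_j(w)\big)\le t(w),$$

and each is open with probability at most $1/t(w)$. Hence, for $\lambda>0$,

$$\mathbb E\,e^{\lambda Z_{i+1}}\le\mathbb E\,e^{(e^\lambda-1)Z_i}.$$

Since $e^{1/(i+2)}-1\le1/(i+1)$ and $Z_0=R$, induction gives $\mathbb E\,e^{Z_i/(i+1)}\le e^R$. By Markov's inequality,

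$$\Pr\{Z_i>(k+1)(R+u)\}\le e^{-u},\qquad 0\le i\le k.$$

So the count in (5) exceeds $K$ with probability at most $(k+1)e^{-u}$.

This last event can be decided by exploring the nodes below $b$ from the roots and stopping once $K+1$ have been found. The exploration reads at most $Ks$ values of $H$. Every possible transcript therefore has the same probability under $Ks$-wise independence as under full independence, and the bound holds for our $H$.

There are at most $2^s$ vectors $b$, and $2^s(k+1)e^{-u}\le\beta$. This proves (5).

**Step 3: the forest contains a solution.** Suppose that $C(\sigma^*)=1$. Call a terminal node a *hit* if $\sigma(w)=\sigma^*$, and let $Z$ be the number of hits. Every hit is marked. Each term in the first two moments of $Z$ involves at most $2k$ values of $H$, so we may compute these moments under full independence.

Let $\Gamma(t)$ be the expected number of hits in the subtree of a node with slack $t$. Then $\Gamma(m)=2^{-n}$. A node with slack $t>m$ has $D$ potential children of each slack $m,\dots,t-1$, so

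$$\Gamma(t)=Dp_t\sum_{t'=m}^{t-1}\Gamma(t').$$

The partial sums of $\Gamma$ thus grow by the factors $1+Dp_t$. By (2) and (4),

$$\Sigma:=\sum_{t=m}^{k+m}\Gamma(t)=2^{-n}\prod_{t=m+1}^{k+m}(1+Dp_t)\ge2^{-n}\,\frac W2\ge\frac1{2\kappa}.\tag{6}$$

Since $Dp_{k+m}\ge1/(2(k+m))$, we also have

$$\mathbb EZ=R\,\Gamma(k+m)=R\,\Sigma\,\frac{Dp_{k+m}}{1+Dp_{k+m}}\ge\frac{R\Sigma}{2s}.$$

Now condition on a given terminal word $w$ being a hit. The conditional expectation of $Z$ has three parts:

- $w$ itself contributes 1;
- words with a different root contribute at most $\mathbb EZ$;
- for each proper ancestor $v$ of $w$, words whose last common ancestor with $w$ is $v$ contribute at most $\Gamma(t(v))$.

The ancestors have distinct slacks, so the last part totals at most $\Sigma$. Hence $\mathbb EZ^2\le\mathbb EZ\,(1+\mathbb EZ+\Sigma)$. Chebyshev's inequality and (6) give

$$\Pr\{Z=0\}\le\frac{1+\Sigma}{\mathbb EZ}\le\frac{2s(1+2\kappa)}R\le\beta.\tag{7}$$

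**Step 4: searching the forest without negations.** Fix $H$. Add an empty word with load zero, and give it its own $\ell$-bit code. Say that a word $w$ *fits* the input $y$ if $y_{j,h}=1$ whenever $h\le a_j(w)$.

For $0\le i\le k+1$, let $\mathcal L_i(y)$ consist of the empty word and the fitting nodes of generation less than $i$. Call $y$ *light* if $|\mathcal L_{k+1}(y)|\le K+1$. We construct a monotone circuit $M$ such that

$$\begin{gathered}\text{if some marked node fits }y,\text{ then }M(y)=1,\\ \text{and the converse holds whenever }y\text{ is light.}\end{gathered}\tag{8}$$

*Moves.* A move is one of the following maps on words:

- the identity;
- for a fixed $r$, the map that sends the empty word to the root $(r)$;
- for a fixed $(j,h)$, the map that appends $(j,h)$ if the result is an open word.

In all unspecified cases a move leaves its argument unchanged. There are polynomially many moves, and each has a circuit of polynomial size. The parent of a fitting word also fits. Hence $\mathcal L_{i+1}(y)$ is the set of fitting words $\mu(w)$, where $\mu$ is a move and $w\in\mathcal L_i(y)$.

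*Hash functions.* Take the least prime $Q>\ell(K+1)^2$. For $\alpha\in\mathbb F_Q$ put $f_\alpha(w)=\sum_{l=1}^{\ell}w_l\alpha^{l-1}$, where the $w_l$ are the bits of $w$. Two distinct strings collide for fewer than $\ell$ values of $\alpha$. So on any set of at most $K+1$ strings, some $f_\alpha$ is injective.

*Registers and tests.* A *register* is a group of $2\ell$ wires indexed by $\{1,\dots,\ell\}\times\{0,1\}$. We identify its value with the set of wires that carry a 1. A string $w$ is represented by $\bar w=\{(l,w_l):1\le l\le\ell\}$.

A *test* is a circuit $\phi(w,y)$ that never negates a gate depending on $y$. For example, "$w$ fits $y$" is the test

$$\bigwedge_{j,h}\big(\mathbf 1\{a_j(w)<h\}\vee y_{j,h}\big).$$

De Morgan's laws push all negations in a test down to the bits of $w$. This gives a monotone circuit $\bar\phi$ of comparable size, acting on a register and on $y$, with $\bar\phi(\bar w,y)=\phi(w,y)$.

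*The invariant.* We build registers $\rho^i_{\alpha,\tau}$, for $\alpha,\tau\in\mathbb F_Q$, such that

$$\rho^i_{\alpha,\tau}\supseteq\bigcup\{\bar w:\ w\in\mathcal L_i(y),\ f_\alpha(w)=\tau\},\quad\text{with equality if }y\text{ is light}.\tag{9}$$

For $i=0$, constants suffice. Given the registers of stage $i$ and a test $\phi$, define the monotone circuit

$$E_i[\phi]=\bigwedge_{\alpha\in\mathbb F_Q}\ \bigvee_{\tau\in\mathbb F_Q}\bar\phi(\rho^i_{\alpha,\tau},y).$$

Suppose that $\phi(w,y)=1$ for some $w\in\mathcal L_i(y)$. For each $\alpha$, the register with $\tau=f_\alpha(w)$ contains $\bar w$. By monotonicity, $E_i[\phi]=1$.

Conversely, suppose that $y$ is light and $E_i[\phi]=1$. Choose $\alpha$ so that $f_\alpha$ is injective on $\mathcal L_i(y)$. For some $\tau$ we have $\bar\phi(\rho^i_{\alpha,\tau},y)=1$. By (9), this register either equals $\bar w$ for one $w\in\mathcal L_i(y)$ or is empty. Since $\mathcal L_i(y)$ is nonempty, in both cases the register is contained in $\bar w$ for some $w\in\mathcal L_i(y)$. By monotonicity, $\phi(w,y)=1$.

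Now define wire $(l,e)$ of $\rho^{i+1}_{\alpha,\tau}$ to be $E_i[\phi]$, where $\phi(w,y)$ is the test

> for some move $\mu$, the word $w'=\mu(w)$ fits $y$, has $f_\alpha(w')=\tau$, and has $w'_l=e$.

The two implications just proved give (9) at stage $i+1$.

Finally, let $M=E_{k+1}[\phi]$ for the test "$w$ is terminal and $C(\sigma(w))=1$". The same two implications give (8). There are $O(k\ell Q^2)$ register wires, and each uses $Q^2$ copies of a test of polynomial size. Hence $M$ is constructed in polynomial time.

Part (i) of Proposition 1 follows from (7) and (8). For part (ii), let $y$ have at most $k+m$ ones, and put $b_j=\sum_hy_{j,h}$. Every fitting node has load at most $b$, so (5) makes $y$ light. If $C$ is unsatisfiable then no node is marked, and (8) gives $M(y)=0$. This proves Proposition 1.

**Step 5: the linear program.** Number the gates of $M$, including inputs and constants, as $1,\dots,S$ in topological order, with the output last. Put $\Lambda=2^{S+1}$. Introduce auxiliary variables $v_1,\dots,v_S\in[0,1]$ and impose

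$$\begin{aligned}
&v_e\le\Lambda^{-h}x_j&&\text{if gate }e\text{ is the input }y_{j,h},\\
&v_e=0&&\text{if gate }e\text{ is the constant }0,\\
&v_e\le v_{e'},\quad v_e\le v_{e''}&&\text{if gate }e\text{ is the AND of }e',e'',\\
&v_e\le v_{e'}+v_{e''}&&\text{if gate }e\text{ is the OR of }e',e''.
\end{aligned}\tag{10}$$

Let $\mathcal X$ be the set of $x\in\mathbb R^d$ for which some $v$ satisfies (10) together with

$$0\le x_j\le\Lambda^{k+m+1}\quad(1\le j\le D),\qquad1-v_S\le x_d\le2.$$

The cost is $x_d$, which is nonnegative on $\mathcal X$. The constraints that may be discarded are

$$x_j\le\Lambda^h,\qquad1\le j\le D,\quad0\le h\le k+m.\tag{11}$$

The description has polynomial size. The point $(0,\dots,0,1)$ lies in $\mathcal X$ and satisfies (11), so Assumption 1 holds.

For $x\in\mathcal X$, let $b_j(x)$ be the least integer $h\ge0$ with $x_j\le\Lambda^h$. Then $x$ violates exactly $|b(x)|$ of the constraints (11).

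Suppose that the conclusion of Proposition 1(i) holds with the vector $a$. Set $x_j=\Lambda^{a_j}$ for $j\le D$, and set $x_d=0$. Let $v_e$ be the Boolean value of gate $e$ on the accepted input. This satisfies (10) with $v_S=1$, and $|b(x)|=k$. Hence $J_k=0$.

Suppose instead that the conclusion of Proposition 1(ii) holds. Let $x\in\mathcal X$ have $|b(x)|\le k+m$, and let $v$ be an associated auxiliary vector. Then $M$ rejects the input $y_{j,h}=\mathbf 1\{h\le b_j(x)\}$. We claim that every gate $e$ that is false on this input has $v_e\le2^e/\Lambda$. This follows by induction on $e$:

- a false input has $h\ge b_j(x)+1$, so $v_e\le1/\Lambda$;
- a false constant has $v_e=0$;
- a false AND gate has a false predecessor;
- a false OR gate has two false predecessors, each with value at most $2^{e-1}/\Lambda$.

In particular $v_S\le1/2$, so $x_d\ge1/2$. Hence $J_{k+m}\ge1/2$. □

### 4.3 Proof of Corollary 1

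Clearly (b) implies (c), and SETH contradicts (a).

Assume (c). Apply Theorem 2 with $\beta=1/20$ and parameters $(d_n,k_n,m_n)$. The construction takes time $2^{o(n)}|C|^{O(1)}$. Solve the resulting instance, and declare $C$ satisfiable if the returned cost is below $1/2$. This takes time $2^{(1-\gamma)n+o(n)}|C|^{O(1)}$ and errs with probability at most $1/3+1/20$. Repetition reduces the error, and (a) follows.

Assume (a). A trial of random discarding is determined by a uniform vector $\omega\in\mathbb Z_s^N$, with $i\in F$ if the $i$th entry lies in $\{0,\dots,d-1\}$. Let $n$ be the least integer with $2^n\ge10(s+1)^2W$. Draw independent uniform vectors $\omega^0,\dots,\omega^n$, and put

$$\omega(z)=\omega^0+\sum_{l=1}^nz_l\,\omega^l,\qquad z\in\{0,1\}^n.$$

These vectors are uniform and pairwise independent. By Section 4.1 and Chebyshev's inequality, one of the $2^n$ corresponding trials succeeds with probability at least $9/10$.

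Linear programming takes polynomial time. For any rational $J$ we can therefore build a circuit of polynomial size that accepts $z$ exactly when trial $\omega(z)$ has cost at most $J$ and at most $k+m$ violations. The trial costs are rationals of polynomial bit length. Bisection on $J$, followed by fixing the bits of $z$ one at a time, finds the best trial with polynomially many satisfiability calls. After reducing the error of each call by repetition, the total time is $W^{1-\gamma}\,\mathrm{size}^{O(1)}$. This proves (b). □

## 5 Results for the chance-constrained program

We return to guarantee (1). The lower bounds in this section apply to all algorithms, whether or not they sample, and even when $\mathbb P$ is given explicitly. As in [8], measurability of the events considered is assumed.

Call a chance-constrained program *elementary* if it has a lifted linear domain and its uncertain constraint requires $x_j\le\xi_j$ for all $j<d$. Here the $\xi_j$ are independent and have a common, explicitly listed, finite distribution.

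**Theorem 3.** *Let Assumption 1 hold.*

*(i) For $0<\nu<\epsilon<1$ and $\beta\in(0,1)$, sampling followed by random discarding achieves (1) with probability at least $1-\beta$. The sample size is polynomial in $d$, $1/\nu$ and $\ln(1/\beta)$. The number of trials is at most $(\epsilon/\nu)^{d-1}$ times such a polynomial.*

*(ii) Assume SETH. Fix rationals $0<\nu<\epsilon\le1/2$ and a number $0<\gamma<1-\epsilon$. No algorithm achieves (1) on all elementary programs in time $(\epsilon/\nu)^{\gamma d}\,\mathrm{size}^{O(1)}$.*

*(iii) Assume ETH, and fix a rational $0<\epsilon\le1/2$. If $1\le g(d)=o(d/\log d)$, no polynomial-time algorithm achieves $V(x)\le\epsilon$ and $c^Tx\le J^*_{\epsilon/g(d)}$ on all elementary programs.*

For $\epsilon=0.01$, parts (i) and (ii) determine the exponent within one percent for every fixed rational $\nu$. Part (iii) is sharp, since (i) gives a polynomial algorithm for $g(d)=1+Ad/\log d$.

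**Proof of (i):** Put $\eta=\nu/(4d)$ and draw $N\ge2d/\eta$ independent constraints. Define $k$ and $m$ by

$$k=\lfloor(\epsilon-\nu+\eta)N\rfloor,\qquad k+m=\lfloor(\epsilon-\eta)N\rfloor.$$

Since $m+1\ge(\nu-2\eta)N$, inequality (3) gives

$$W\le\Big(\frac{\epsilon}{\nu-2\eta}\Big)^{d-1}\le2\Big(\frac\epsilon\nu\Big)^{d-1}.$$

Run random discarding with failure probability $\beta/3$.

We first check the cost. If $\mathrm{CCP}_{\epsilon-\nu}$ is infeasible, there is nothing to prove. Otherwise it has a minimizer, because $V$ is lower semicontinuous and $\mathcal X$ is compact. By Hoeffding's inequality, this minimizer violates more than $k$ sampled constraints with probability at most $e^{-2\eta^2N}$. Outside this event, $J_k\le J^*_{\epsilon-\nu}$. This is the optimality argument of [8].

We next check feasibility. Let the output be $x(F)$. The points of $\mathcal X$ that precede it in the order of Section 2 form a convex set. Helly's theorem, applied to this set and the constraints in $F$, gives $x(F)=x(I)$ for some $I\subseteq F$ with $|I|\le d$.

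Fix such an index set $I$ and condition on its samples. If $V(x(I))>\epsilon$, the number of other samples violated by $x(I)$ has mean at least $\epsilon N-d\ge(\epsilon-\eta/2)N$. It is therefore at most $k+m$ with probability at most $e^{-\eta^2N/2}$. A union bound over $I$ shows that the output is infeasible with probability at most $(N+1)^de^{-\eta^2N/2}$.

A value of $N$ polynomial in $d$, $1/\nu$ and $\ln(1/\beta)$ makes both sampling errors at most $\beta/3$. □

**Proof of (ii) and (iii):** Write $L(z)=-\ln(1-z)$. Let $\pi$ be the largest power of two not exceeding $\min\{\nu,\epsilon-\nu\}/(2d^2)$. Put

$$t_0=\frac{L(\epsilon)}{L(\pi)},\qquad t_1=\frac{L(\epsilon)-L(\epsilon-\nu)}{L(\pi)},\qquad k=\lfloor t_0-t_1\rfloor,\qquad k+m=\lfloor t_0\rfloor.$$

Then $k\ge1$, $k+m\le1/\pi$ and $t_1\ge\nu/(2\pi)\ge d^2$. The integers $k$ and $m$ can be computed exactly by comparing powers of $1-\pi$ with $1-\epsilon+\nu$ and $1-\epsilon$.

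Take the domain and the cost from Step 5. Replace (11) by the uncertain constraint "$x_j\le\Lambda^{\delta_j}$ for all $j<d$". The $\delta_j$ are independent, take values in $\{0,\dots,k+m+1\}$, and satisfy $\mathbb P\{\delta_j\ge h\}=(1-\pi)^h$ on this range. The program is elementary, and

$$V(x)=1-(1-\pi)^{|b(x)|}.$$

Consequently $J^*_{\epsilon-\nu}=J_k$ and $J^*_\epsilon=J_{k+m}$. By Theorem 2 with $\beta=1/20$, an algorithm that achieves (1) decides with bounded error whether $C$ is satisfiable.

It remains to bound $W$. For $0\le z<\epsilon$ we have $L'(z)\ge1$ and $L(\epsilon)-L(z)\le(\epsilon-z)/(1-\epsilon)$. Therefore

$$\ln\frac{t_0}{t_1}=\int_0^{\epsilon-\nu}\frac{L'(z)}{L(\epsilon)-L(z)}\,\mathrm dz\ge(1-\epsilon)\ln\frac\epsilon\nu.$$

The last product in (2), together with $m\le t_1+1$ and $t_1\ge d^2$, now gives

$$W\ge\Big(\frac{t_0}{t_1+d}\Big)^{d-1}\ge\frac1e\Big(\frac\epsilon\nu\Big)^{(1-\epsilon)(d-1)}.\tag{12}$$

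For (ii), choose $d-1=\lceil n/((1-\epsilon)\log_2(\epsilon/\nu))\rceil$. By (12), $2^n/W\le e$, so the reduction takes polynomial time. The supposed algorithm would decide circuit satisfiability in time $2^{\gamma n/(1-\epsilon)}|C|^{O(1)}$, contrary to SETH.

For (iii), fix $\gamma>0$ and choose

$$d=2^{\lceil\gamma n\rceil},\qquad g'=\Big\lfloor\frac{d-1}{2n}\Big\rfloor,\qquad\nu=\epsilon-\frac{\epsilon}{g'}.$$

For large $n$ we have $g(d)\le g'$, so the supposed algorithm achieves (1). Since $\ln(\epsilon/\nu)\ge1/g'$, inequality (12) gives $W\ge e^{n-1}$. Thus 3-SAT is decided in time $2^{O(\gamma n)}$. Since $\gamma$ is arbitrary, this contradicts ETH. □

## Appendix

### A Linear programs without auxiliary variables

**Proposition 2.** *Assume ETH. There is a constant $A$ such that no polynomial-time algorithm has ratio $d/2^{A(\log\log d)^2}$, even on instances whose domain and constraints are explicit lists of linear inequalities in the $d$ variables.*

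**Proof:** Take a 3-SAT formula on $n$ variables, with $n$ large. For an integer $D\ge n$, apply Proposition 1 with $k=n$, $k+m=D$ and $\beta=1/n$. Here $W\ge2^n$. We obtain a monotone circuit $M_D$ with $nD$ inputs and at most $(nD)^\chi$ gates, where $\chi\ge2$ is an absolute integer constant.

Call the least number of ones in an accepted input the *weight* of a monotone circuit. With probability at least $1-1/n$, the weight of $M_D$ is at most $n$ if the formula is satisfiable, and exceeds $D$ if it is not. If each input of one circuit is replaced by a disjoint copy of another, these bounds multiply.

Put $T=2^{\lceil\sqrt n\rceil}$ and $P_1=1$. As long as $T_i:=T/P_i\ge n^{2\chi}$, define

$$D_i=\lfloor T_i^{1/\chi}/n\rfloor,\qquad P_{i+1}=nD_iP_i.$$

Then $D_i\ge n$ and $T_i^{1/(2\chi)}\le nD_i\le T_i^{1/\chi}$. Hence $T_{i+1}\le T_i^{1-1/(2\chi)}$. The process stops after $r=O(\log n)$ steps, with $P_{r+1}>Tn^{-2\chi}$.

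Compose $M_{D_1},\dots,M_{D_r}$ in this order. Level $i$ contains $P_i$ copies of $M_{D_i}$, so the result has at most $rT$ gates. With probability $1-o(1)$, its weight is at most $n^r$ if the formula is satisfiable, and exceeds $\prod_iD_i=P_{r+1}/n^r$ if it is not.

Use one variable $v_e\in[0,1]$ for each gate, and add unused variables so that $d=rT$. Define the domain by the last three lines of (10). Let the cost be minus the output variable, and let the constraints be $v_e\le0$, one for each input gate.

An accepted input gives a point of cost $-1$ that violates one constraint for each of its ones. Conversely, let a point have negative cost, and set to one the inputs whose constraints it violates. Every false gate has $v_e=0$ by induction, so this input is accepted.

With $k=n^r$, an algorithm therefore decides the formula if its ratio is at most $P_{r+1}/n^{2r}$. This quantity satisfies

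$$\frac{P_{r+1}}{n^{2r}}\ge\frac{d}{r\,n^{2\chi+2r}}\ge\frac d{2^{A(\log\log d)^2}}$$

for a suitable constant $A$. A polynomial algorithm would run in time $2^{O(\sqrt n)}$, contrary to ETH. □
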